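\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{{\mathcal E}}
\def\S{{\mathcal S}}

\begin{document}
\title{\bf Attractor Networks of Generalized Neurons Retrieve One Pattern per Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ generalized neurons, each with $Q$ internal bits, stores at most two bits per weight if every random pattern has to be an exact fixed point. We determine the capacity when the fixed point may be wrong in a vanishing fraction of its bits, but has to be reached from cues with any noise level below one half. For large $Q$ and interacting internal variables the capacity is $(1+o(1))NQ$ bits per weight: every weight holds an entire pattern. Linear characteristic functions suffice, retrieval takes polynomial time, and a matching upper bound is proved. The same formula holds for McCulloch-Pitts neurons if exponential time is allowed, so that $N$ of them retrieve $(1-o(1))N^2$ random patterns. For large $Q$ and weights restricted to $2^b$ values, with $b=o(NQ)$, the capacity is $(1+o(1))b$ bits per weight.
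\end{abstract}

\section{Introduction}

Since the work of Little and Hopfield \cite{Lit,Hop}, recurrent networks of McCulloch-Pitts neurons \cite{MP} have served as models of associative memory. Their efficiency is measured in bits of random data stored per weight (bpw). The benchmark is 2 bpw. It goes back to Cover \cite{Cov} and Gardner \cite{Gar}, whose formula was proved by Shcherbina and Tirozzi \cite{ST}.

Kohring \cite{Koh} asked whether a neuron with many internal variables can do more. By a replica calculation he found that attractor networks of such generalized neurons reach 2 bpw, which he took to be the largest value allowed. He also found that letting the internal variables interact brings no gain.

Counting networks suggests a very different number. Abu-Mostafa and St.~Jacques \cite{AS} observed that $N$ threshold neurons have $2^{\Theta(N^3)}$ distinguishable settings, although they can stabilize only about $N$ arbitrary patterns, or $N^2$ bits. The exponent is now known to be $(1+o(1))N^3$ \cite{BV}, and the count for one neuron is known very precisely \cite{Xie}. Thus a weight can influence the dynamics through about $N$ bits. Can those bits be made to hold memories which the network itself retrieves?

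We show that asymptotically all of them can. The limit of 2 bpw rests on the requirement that a pattern be a fixed point in every one of its bits. We use instead the notion of retrieval familiar from the Hopfield model \cite{AGS} and from the simulations in \cite{Koh}: a noisy cue must flow to a fixed point close to the pattern. We let the final error be arbitrarily small and the initial noise arbitrarily close to one half. With the dynamics of \cite{Koh} unchanged, the capacity then rises from 2 bpw to $NQ$ bpw, and no further.

Section 2 defines the model and states the results. Section 3 shows on a small example how a weight can be read. Sections 4 and 5 explain what the characteristic functions and the interacting variables contribute. Section 6 compares the results with earlier work and lists their limitations. All proofs are in the appendix.

\section{Generalized Neurons and Retrieval}

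Neuron $i$ has internal variables $s_i=(s_i^1,\dots,s_i^Q)\in\{0,1\}^Q$. The other neurons see only the real number $f_i(s_i)$, where $f_i$ is its \emph{characteristic function}. All $n=NQ$ variables are updated in parallel:
\begin{equation}\label{dyn}
s_i^a(t+1)=H\Bigl(\sum_{j\ne i}W_{ij}^a f_j(s_j(t))+\sum_{a'\ne a}L_i^{aa'}s_i^{a'}(t)-\theta_i^a\Bigr).
\end{equation}
Here $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. We call the argument of $H$ the \emph{field}. This is the model with interacting variables of \cite{Koh}, with no normalization imposed on the weights. No variable is coupled to itself. For $Q=1$ and $f_j(s)=s$ it is a McCulloch-Pitts network. Thresholds included, the number of weights is
\[
K=n(N+Q-1).
\]

\subsection{Information Capacity}

The patterns $\sigma^1,\dots,\sigma^P$ are independent and uniform in $\{0,1\}^n$, and the information per weight is $\E=Pn/K$. A \emph{cue of level $\nu$} for a state is obtained by flipping each of its $n$ bits independently with probability $\nu$. A network \emph{$(\nu,\delta)$-retrieves} $\sigma$ if, with probability at least $1/2$, such a cue for $\sigma$ flows to a fixed point within Hamming distance $\delta n$ of $\sigma$. The network receives nothing but the cue, and no variable is exempt from the noise.

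All limits are for $N\to\infty$. ``With high probability'' refers to the patterns, and $h$ is the binary entropy in bits.

\begin{theorem}\label{main}
For every $\epsilon\in(0,1)$ there is a $Q_0$ with the following property. Fix $\gamma\ge1$, let $Q=1$ or $Q_0\le Q\le N^\gamma$, and let
\[
P\le(1-\epsilon)K .
\]
With high probability there is a network \eqref{dyn}, with linear characteristic functions chosen before the patterns, which has fixed points $s^1,\dots,s^P$ such that:
\begin{enumerate}
\item[(a)] $s^\mu$ differs from $\sigma^\mu$ in at most $\epsilon n$ bits.
\item[(b)] For any fixed $\nu\in(0,1/2)$, a cue of level $\nu$ for $\sigma^\mu$, or for $s^\mu$ itself, flows to $s^\mu$ with probability $1-o(1)$, uniformly in $\mu$. The network does not depend on $\nu$.
\item[(c)] If $Q\ge Q_0$, this takes at most $K(\ln N)^{O(1)}$ steps.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{upper}
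Fix $0<\delta<\nu\le1/2$ and $\epsilon>0$, and let $Q\ge1$ be arbitrary. Let each $f_j$ be the sum of an arbitrary function chosen before the patterns and a linear function which may depend on them. If
\[
P\ge\frac{(1+\epsilon)K}{h(\nu)-h(\delta)},
\]
then with high probability no network \eqref{dyn} $(\nu,\delta)$-retrieves all the patterns, however long it runs.
\end{theorem}

The denominator tends to 1 as $\nu\to1/2$ and $\delta\to0$. In this limit, for $Q=1$ or $Q\to\infty$ with $Q\le N^\gamma$, the two theorems give
\begin{equation}
P_c=(1+o(1))K,\qquad \E=(1+o(1))\,NQ\ \ {\rm bpw}.
\end{equation}

Such a capacity needs very precise weights, but precision is not what breaks the limit of 2 bpw. Say that a network has \emph{$b$-bit weights} if each weight and threshold is taken from a list of at most $2^b$ numbers. The lists may differ from weight to weight. Like the characteristic functions, they are fixed before the patterns are drawn.

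\begin{theorem}\label{finite}
Let $Q_0\le Q\le N^\gamma$ and $1\le b=o(n)$. For $b$-bit weights, Theorem~\ref{main}(a),(b) and Theorem~\ref{upper} hold with $bK/n$ in place of $K$ in the conditions on $P$. Retrieval takes polynomial time.
\end{theorem}

The capacity is therefore $(1+o(1))b$ bpw in the same limit. Eight values per weight already give more than 2 bpw.

\section{A Simple Example}

Consider one threshold variable with field
\[
\omega u-\tfrac12s_1-\tfrac14s_2-\tfrac18s_3,\qquad \omega=\tfrac58 .
\]
Switch on the input $u$, which we call a \emph{selector}, and regard $s_1s_2s_3$ as a \emph{register}. The register settings $100$, $110$ and $101$ produce the outputs $1$, $0$ and $1$. A device which tries one digit at a time, and keeps it when the output is 1, ends with the binary digits $101$ of $\omega$ in the register. Cover's bound does not apply, because each input depends on the earlier outputs. With more selectors, the same variable yields one string per selector.

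Such a device can be built from a negligible number of neurons. The difficulty is to waste nothing else. To obtain $n$ bits from a weight, the register must comprise almost the whole network. To obtain them from almost every weight, almost every input must be a selector, and almost every variable must be able to act as the comparator. The same variables must also display the retrieved pattern, and must hold it without self-coupling. The next two sections reconcile these demands.

\section{Linear Characteristic Functions}

In the example, the weights leaving the register are spent on place values. A generalized neuron can supply the place values itself. Number the register variables $1,\dots,M$, and let variable $m$ lie in neuron $j(m)$. Give neuron $j$ a further variable $u_j$, and let it send
\[
u_j-\sum_{m:\,j(m)=j}4^{-m}s_m .
\]
A weight $\omega_j$ on this signal plays two roles. Through $u_j$ it is the number to be read. Through the $s_m$ it distorts the scale on which all the other weights are read. These distortions can be compensated simultaneously.

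\begin{lemma}\label{cmp}
Let $I\subseteq\{1,\dots,M\}$, let $\S$ be a finite set, and let $j:I\to\S$. Given strings $\tau^k\in\{0,1\}^I$ for $k\in\S$, there is an $\omega\in[1,2]^\S$ such that, for all $k\in\S$ and $s\in\{0,1\}^I$,
\begin{equation}\label{cmpeq}
\omega_k-\sum_{m\in I}4^{-m}\omega_{j(m)}s_m-1+4^{-M-1}
\end{equation}
is positive if $s\le\tau^k$ in lexicographic order, and negative otherwise.
\end{lemma}

A single variable can thus compare the register with any one of $|\S|$ freely chosen strings, at a cost of one weight per string.

For $Q=1$ there is no internal structure to carry the place values. We then let the weights of each neuron define a hyperplane through almost $N$ patterns, and the network searches the cube for points on these hyperplanes. This is why that case takes exponential time.

\section{Neurons with Interacting Variables}

A register must keep arbitrary contents. Pairs of variables which copy each other would do so, but would waste half the network. Instead, take $g$ variables $s_1,\dots,s_g$, called \emph{cells}, and record their sum in $r=\lceil\log_2(g+1)\rceil$ check bits $z_0,\dots,z_{r-1}$. As long as that sum is correct,
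\begin{equation}\label{latch}
\Lambda_x:=\sum_{l=0}^{r-1}2^lz_l-\sum_{x'\ne x}s_{x'}\quad\mbox{equals}\quad s_x .
\end{equation}
Each cell can therefore infer its own value from the others. Only the check bits need partners, and their share tends to zero as $g$ grows.

Both the tolerance for errors and, for large $Q$, the interactions are indispensable.

\begin{proposition}\label{need}
The following hold with high probability.
\begin{enumerate}
\item[(a)] If the $f_j$ are chosen before the patterns and every pattern is an exact fixed point, then $\E\le2+o(1)$.
\item[(b)] If all $L_i^{aa'}$ vanish, $Q\ge20$, and every pattern is within distance $0.03n$ of a fixed point, then $P<20N$. This holds even if the $f_j$ depend on the patterns.
\end{enumerate}
\end{proposition}

Part (a) is Cover's bound. Part (b) shows that without interactions the capacity stays below 20 bits for each of the $nN$ remaining weights. So interactions bring no gain for exact storage, as found in \cite{Koh}, but for retrieval they raise the capacity by a factor of order $NQ$.

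\section{Summary and Discussion}

We have shown that the number of random patterns an attractor network can retrieve is asymptotically its number of weights. The bound obtained by counting all possible dynamics is attained, including its leading constant.

The closest earlier results are the counts in \cite{AS,BV,Xie}. They enumerate threshold functions or update maps, and do not show that the information can be placed in attractors and recovered from cues. We know of no earlier result which does so. Gardner and Derrida \cite{GD} also allow errors, but count the bits that are unstable at the pattern itself, and their capacity tends to 2 with the error rate. Dense associative memories \cite{KH} hold many more than $N$ patterns, at the price of many more parameters. Networks with exponentially many structured attractors \cite{CF} do not let those attractors be chosen freely.

Several of our tools are old. Reading many bits from one weight appears in Lupanov's synthesis of threshold circuits \cite{Lup}, in analog computation \cite{SS}, and in bounds on VC dimension and memorization \cite{BMM,VYS}. The simulation of automata by threshold neurons goes back to \cite{MP}; see \cite{Orp} for Hopfield networks with hidden units. Equation~\eqref{latch} combines a $k$-winners-take-all network \cite{MEA} with the check bits of a Berger code \cite{Ber}. Storing patterns in a subspace is the idea of the projection rule \cite{KS}, and we use Odlyzko's theorem on such subspaces \cite{Odl}. What is added here is the simultaneous use of almost every variable and weight in all of these roles, and the resulting exact capacity.

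The networks are constructions and are not offered as biological models. They use asymmetric weights and noiseless parallel updates, they search sequentially, and they have many spurious fixed points which typical cues never reach. We have not treated biased patterns, the range $1<Q<Q_0$, or $b$ of order $n$. At a fixed noise level our two bounds differ by the factor $h(\nu)-h(\delta)$. It is also open whether McCulloch-Pitts neurons can reach the full capacity in polynomial time.

\appendix
\section{Derivation of the Capacity}

Sections A.1 and A.2 build the parts common to all three constructions. Put
\[
\ell=\lceil\ln^4N\rceil,\qquad N'=N-\lceil\sqrt N\rceil .
\]
There are $N'$ \emph{memory neurons}. The others form the \emph{controller}; each of these uses only its first variable, which is also its characteristic function. Every variable that is given no task has field $-1$.

\subsection{The Controller}

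The controller runs a finite automaton with input bits $p_1,\dots,p_\ell$ and one more input bit, the \emph{sensor}. The automaton starts with all state bits zero. Its state bits include a halting bit $\chi$ and bits $\kappa_1,\dots,\kappa_\ell$, which remain zero until it halts. A halted state is mapped to itself whatever the inputs.

Each automaton below keeps a bounded number of counters with $O(\ln N)$ bits and of strings with $\ell$ bits. A transition consists of arithmetic on the counters and access to the strings. It is therefore computed by a circuit of $S=(\ln N)^{O(1)}$ AND, OR and NOT gates, which does not depend on the patterns. We realize the automaton as follows.

\begin{enumerate}
\item Each gate is a neuron, and so is the sensor, whose field is specified later.
\item There are $\ell$ \emph{start neurons} with field $-1$. Let $\Sigma$ be their sum.
\item There is a ring $d_1,\dots,d_R$ with $R=S+10$. Each $d_{m+1}$ copies $d_m$, and $d_1$ has field $d_R-\chi-\frac12+2\Sigma$.
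\item Each state bit is a pair $y,y'$. If $\hat y$ is its next value as computed by the circuit, two further neurons compute $y^+=d_R\wedge\hat y$ and $y^-=d_R\wedge\neg\hat y$. The field of $y$ is $y'-\frac12+y^+-y^-$, and symmetrically for $y'$.
\item Each input bit is a pair $p_l,p_l'$. The field of $p_l$ is
\[
p_l'-\tfrac12+(\ell+2)\kappa_l-\Sigma-\chi,
\]
and symmetrically for $p'_l$.
\item Every variable of the network, except $d_1$, the $p_l,p_l'$ and those with field $-1$, receives the additional term $-B\Sigma$. The constant $B$ exceeds the largest possible value of the rest of its field.
\end{enumerate}

No neuron here is coupled to itself, and fewer than $\sqrt N$ are used when $N$ is large. The \emph{key} of a network state is its restriction to $\kappa_1,\dots,\kappa_\ell$.

Suppose that $\Sigma\ge1$ at time 0, the state being otherwise arbitrary. At time 1 the pairs $p_l,p_l'$ hold the initial key, $d_1=1$, and \emph{every other variable of the network is zero}. From then on $\Sigma=0$. The pairs keep the key, and one pulse travels round the ring. Once every $R$ steps all state bits are updated simultaneously. The sensor will settle within four steps of an update, so the circuit has settled when the pulse next reaches $d_R$. The automaton is thus simulated correctly. After it halts, $p_l$ and $p_l'$ take the value $\kappa_l$, the pulse dies, and the controller comes to rest.

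A string of $\ell$ bits \emph{passes} if it agrees with the initial key in at least $\ell(\frac12+\frac1{2\ln N})$ places. Call an initial state \emph{good for $\mu$} if $\Sigma\ge1$, the key of $\sigma^\mu$ passes, and neither the key of any other pattern nor its complement passes. The complement of the key of $\sigma^\mu$ then fails too.

Take a cue of level $\nu$ for any state with the same key as $\sigma^\mu$. Each start neuron is on with probability at least $\nu$, independently. The key of the cue agrees with that of $\sigma^\mu$ in a Binomial$(\ell,1-\nu)$ number of places, and it is independent of the other patterns' keys. By Hoeffding's inequality, for large $N$ the cue fails to be good with probability at most
\[
(1-\nu)^\ell+2Pe^{-\frac12\ln^2N},
\]
taken over patterns and noise. This is smaller than any power of $1/N$, while $P\le K$ is polynomial in $N$. By Markov's inequality and a union bound, with high probability the cues for every $\mu$ are good with probability $1-o(1)$.

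Each automaton below halts with the key of the pattern it has accepted in $\kappa$, with $\chi=1$, and with all other state bits zero. For parts (a) and (b) of Theorem~\ref{main} it is therefore enough to show that all states good for $\mu$ lead to the acceptance of $\mu$ and to one and the same fixed point $s^\mu$, within distance $\epsilon n$ of $\sigma^\mu$.

\subsection{Words}

A \emph{word} $w$ consists of $g$ cells, $r$ check bits $z_l$ with partners $z_l'$, and three service variables $c_w,e_w,o_w$. Its size is $G=g+2r+3$. Fix $g=g(\epsilon)$ with $g/G\ge1-\epsilon/20$. A word lies inside one neuron if $Q\ge Q_0$, and occupies $G$ neurons if $Q=1$. In both cases its variables can be coupled to one another and to the controller.

A word is \emph{valid} if $z_l'=z_l$ for all $l$ and $\sum_l2^lz_l$ is the number of its cells that are on. It is \emph{blank} if its cells, check bits and partners all vanish. Blank words are valid. Let ${\rm val}(w)<2^g$ be the number whose binary digits are the cells.

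Words have distinct nonzero binary addresses. The state of the automaton includes address registers $A_c,A_e,A_o$, which are zero when idle, and a $g$-bit number $T$. For each position $a$ of a cell, check bit or partner within a word, it also includes two bits whose difference, divided by 3, is a \emph{bus level} $\beta_a\in\{-\frac13,0,\frac13\}$.

The Hamming distance $d(A,w)$ from a register to a fixed address is affine in the bits of the register. We may therefore give $c_w$, $e_w$ and $o_w$ the fields
\[
\tfrac12-d(A_c,w),\qquad \tfrac12-d(A_e,w),\qquad {\rm val}(w)-T+\tfrac12-2^gd(A_o,w).
\]
Thus $c_w$ and $e_w$ signal that $w$ is addressed, and $o_w$ signals that it is addressed and ${\rm val}(w)\ge T$. The sensor will report, one step later, whether some $o_w$ is on.

A cell, check bit or partner $x$ at position $a$ of $w$ has the field
\begin{equation}\label{cell}
\Lambda_x-\tfrac12+\tfrac12e_w+\beta_a+D_x-3Gc_w .
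\end{equation}
For a cell, $\Lambda_x$ is given by \eqref{latch}. For a check bit or partner, it is the value of the other member of the pair. The \emph{data term} $D_x$ is zero except for certain cells, called \emph{hosts}, and is specified later. It involves no variable of $w$, and satisfies $|D_x|<1/6$ in every state. The patterns enter the network only through the data terms.

In a valid word $\Lambda_x=s_x$. Since $|\beta_a+D_x|<1/2$, a valid word with $c_w=e_w=0$ keeps its contents. If $c_w=1$, any word becomes blank, because $\Lambda_x\le2g$. The automaton has the following operations, in which each numbered step is one transition.

\medskip\noindent\emph{Write.} (1) Set $A_c=w$. (2) Set $A_c=0$, and put the desired valid word on the bus, with level $\frac13$ for a one and $-\frac13$ for a zero. (3) Set $A_e=w$. (4) Set $A_e=0$.

When $e_w$ comes on, the word is blank and \eqref{cell} equals $\beta_a+D_x$. The whole desired word therefore appears in one step. The fields then equal $s_x+\beta_a+D_x$, which preserves it until $e_w$ goes off.

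\medskip\noindent\emph{Read.} Set $A_o=w$, try $T=1,\dots,2^g-1$ while watching the sensor, and reset $A_o$. This determines ${\rm val}(w)$.

\medskip\noindent\emph{Probe} a host $x$ in a blank word $w$. (1) Put level $0$ at the position of $x$ and $-\frac13$ elsewhere. (2) Set $A_e=A_o=w$ and $T=1$. (3) Record the sensor, and set $A_e=A_o=0$ and $A_c=w$. (4) Set $A_c=0$.

While $e_w$ is on, every cell, check bit and partner other than $x$ has $\Lambda\le0$, hence a negative field, and stays zero. Consequently $\Lambda_x=0$ and the field of $x$ is exactly $D_x$. In each use below, $D_x$ is constant during step (2). Then $e_w$, $x$, $o_w$ and the sensor respond in four successive time steps, and the automaton learns $H(D_x)$. The word is left blank.

\medskip
None of the operations disturbs the contents of another word. Between operations all words are valid, so the whole network reaches a fixed point after the automaton halts.

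Number all cells $1,\dots,M$, word by word and neuron by neuron. The \emph{record} of a pattern is the string in $\{0,1\}^M$ whose first $\ell$ entries are its key, and whose $m$-th entry for $m>\ell$ is its value at cell $m$. The records are independent and uniform.

\subsection{Proof of Lemma \ref{cmp}}

The map
\[
\omega\mapsto\Bigl(1+\sum_{m\in I}4^{-m}\omega_{j(m)}\tau^k_m\Bigr)_{k\in\S}
\]
sends $[1,2]^\S$ into itself and contracts the maximum norm by a factor of at least 3. At its fixed point, \eqref{cmpeq} equals
\[
\sum_{m\in I}4^{-m}\omega_{j(m)}(\tau^k_m-s_m)+4^{-M-1}.
\]
This is positive if $s=\tau^k$. Otherwise let $m$ be the first position where the strings differ. Its term has modulus at least $4^{-m}$, and the later terms of the sum total at most $\frac23\,4^{-m}$ in modulus. As $\frac13\,4^{-m}>4^{-M-1}$, the sign is that of $\tau^k_m-s_m$. \qed

\subsection{Proof of Theorem \ref{main} for $Q\ge Q_0$}

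Each memory neuron contains $\lfloor(Q-1)/G\rfloor$ words and a flag $u_j$. Choose $Q_0$ so that the number $q$ of cells per neuron is at least $(1-\epsilon/10)Q$. Then $M=N'q$. The flag has field $\frac12-d(A_u,j)$, where $A_u$ is one more address register and $j\ge1$. The characteristic function is
\begin{equation}\label{char}
f_j=u_j+2\sum_{w\ {\rm in}\ j}o_w-\sum_{m:\,j(m)=j}4^{-m}s_m .
\end{equation}
The sensor has field $\sum_jf_j-\frac32$, summed over the memory neurons. From time 1 on at most one flag is on. Hence $\sum_jf_j\ge\frac53$ if some $o_w$ is on, and $\sum_jf_j\le1$ otherwise, as required.

\medskip\noindent\emph{Storage.} The hosts are the cells of the memory neurons $i>\ell$. The \emph{selectors} of a host $x$ in neuron $i$ are the other memory neurons, together with the cells of neuron $i$ outside the word of $x$. A \emph{slot} is a host with one of its selectors. For large $N$ the number of slots is
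\[
(N'-\ell)\,q\,(N'-1+q-g)\ge(1-\epsilon)K .
\]
Assign the records to the first $P$ slots, and the zero string to the rest.

For a host $x$ in neuron $i$, let $I$ be the set of cells outside neuron $i$. It contains $1,\dots,\ell$. Apply Lemma~\ref{cmp} with $\S$ the set of selectors of $x$, and with $\tau^k$ the restriction to $I$ of the string in slot $(x,k)$. Put
\[
D_x=\eta\Bigl(\sum_{{\rm neurons}\ j\in\S}\omega_jf_j+\sum_{{\rm cells}\ x'\in\S}\omega_{x'}s_{x'}-1+4^{-M-1}\Bigr).
\]
Here $\eta>0$ depends only on $N$ and $Q$, and is small enough to make $|D_x|<1/6$ always. The first sum uses weights $W$, and the second uses weights $L$.

The automaton switches on a selector $k$ by setting $A_u=k$ if $k$ is a neuron, and by writing a single one at $k$ if $k$ is a cell. Suppose that this is the only selector of $x$ that is on, and probe $x$. No $o_w$ outside neuron $i$ is on, and neuron $i$ does not see its own signal. By \eqref{char}, $D_x/\eta$ is therefore exactly \eqref{cmpeq}. The probe tells whether the contents of $I$ are lexicographically at most $\tau^k$.

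\medskip\noindent\emph{Retrieval.} The automaton visits the first $P$ slots in turn, beginning each visit with all words blank. At slot $(x,k)$ it switches on $k$ and goes through the cells $m\in I$ in increasing order. For each, it sets cell $m$ to 1 by reading and rewriting its word, probes $x$, and resets cell $m$ to 0 if the answer is 0.

By induction, before cell $m$ is treated the earlier cells of $I$ agree with $\tau^k$ and the later ones are zero. With a 1 at $m$, the contents are at most $\tau^k$ exactly when $\tau^k_m=1$. So cell $m$ receives the right value.

After the first $\ell$ cells the automaton knows the key of the record. If this key fails the test, it erases those cells, switches off the selector and moves to the next slot. If the key passes, it accepts, completes all of $I$, switches off the selector and halts.

From a state good for $\mu$, exactly the record of $\sigma^\mu$ is accepted. The final fixed point depends only on $\mu$. It agrees with $\sigma^\mu$ on all cells except possibly the first $\ell$ and those in neuron $i$. The number of errors is at most
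\[
n-M+\ell+q\le(\epsilon/10+o(1))\,n .
\]
A rejected slot costs $O(\ell)$ transitions and the accepted one costs $O(M)$. Each transition takes $R$ steps, which gives (c). \qed

\subsection{Proof of Theorem \ref{main} for $Q=1$}

We use Odlyzko's theorem \cite{Odl}: for $p\le m-10m/\ln m$, the probability that the span of $p$ independent uniform vectors in $\{\pm1\}^m$ contains a $\pm1$ vector other than these vectors and their negatives is at most $4\binom p3(3/4)^m+O((7/10)^m)$.

Group the memory neurons into $\lfloor N'/G\rfloor$ words, so that $M\ge(1-\epsilon/10)N$ for large $N$. The sensor is the OR of all the $o_w$. The hosts are the cells outside the first $\ell$ words. For a host $x$, let $I$ be the set of the $m=M-g$ cells outside its word. Assign to each host at most $m-10m/\ln m$ records. This accommodates $(1-o(1))M^2\ge(1-\epsilon)K$ records, since $K=N^2$.

Restrict the records of $x$ to $I$ and write them as $\pm1$ vectors. With high probability the span contains no further $\pm1$ vector except their negatives, for all hosts simultaneously. Choose $\omega\in\mathbb R^I$ orthogonal to this span, but not orthogonal to any $\pm1$ vector outside it. This is possible because a real vector space is not a finite union of proper subspaces. Let $\zeta>0$ be smaller than every nonzero value of $|\omega\cdot\xi|$ with $\xi\in\{\pm1\}^I$. With one more state bit $\iota$ of the automaton, put
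\[
D_x=\sum_{x'\in I}\omega_{x'}(2s_{x'}-1)+\zeta(1-2\iota),
\]
scaled so that $|D_x|<1/6$. Two probes, with $\iota=0$ and $\iota=1$, decide whether the sum vanishes. This happens exactly when $I$ holds a record of $x$ or its complement.

The automaton visits the hosts in turn. For each, it treats $I$ as a binary counter and runs through all $2^m$ values, incrementing by reads and writes. This needs only a pointer and a carry bit. Whenever the sum vanishes it reads the first $\ell$ cells, and if they pass it accepts and halts. When the counter overflows, all words are blank again and it takes the next host.

From a state good for $\mu$, only the record of $\sigma^\mu$ can be accepted, and it is eventually reached. The resulting fixed point depends only on $\mu$, and has at most $N-M+\ell+g\le\epsilon N$ errors. \qed

\subsection{The Construction for Theorem \ref{finite}}

Use the layout of A.4. Set aside the first $N_0=\lceil b/q\rceil=o(N)$ memory neurons, and use cells $1,\dots,b$ as a scratch register. In \eqref{char}, replace the coefficient $4^{-m}$ by $2^{-m-2}$ for $m\le b$ and by 0 for $m>b$. The sensor works as before.

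Hosts and selectors are defined as in A.4, but among all the memory neurons $j>N_0$. There are still at least $(1-\epsilon)K$ slots for large $N$. A slot $(x,k)$ now holds a string $\tau^k$ of $b$ bits, through $\omega_k=\sum_{m\le b}2^{-m-2}\tau_m^k$ and
\[
D_x=\eta\Bigl(\sum_{j\le N_0}f_j+\sum_{{\rm neurons}\ j\in\S}\omega_jf_j+\sum_{{\rm cells}\ x'\in\S}\omega_{x'}s_{x'}+2^{-b-3}\Bigr).
\]
Each selector weight has $2^b$ possible values, and all other weights and thresholds are independent of the patterns.

If $k$ is the only selector of $x$ that is on, then during a probe
\[
D_x/\eta=\sum_{m\le b}2^{-m-2}(\tau^k_m-s_m)+2^{-b-3}.
\]
This is positive if the scratch register is lexicographically at most $\tau^k$, and negative otherwise. It does not depend on any cell outside the scratch register and the host's neuron. So, if these are blank, the automaton can fetch any one bit of $\tau^k$ by the procedure of A.4, and then blank them again.

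Concatenate the $P$ records. The result has $PM\le(1-\epsilon)bK$ bits. Cut it into pieces of length $b$ and place these in the slots, neuron by neuron. Every neuron $j>N_0$ has room for at least $n/2$ bits, so a record meets at most three neurons.

The automaton fetches and tests the keys one after another. When one passes, it fetches the rest of that record bit by bit. It writes each bit to its cell, unless the cell lies in the first $N_0$ neurons or in one of the at most three neurons holding the record. These neurons therefore stay blank between fetches. From a state good for $\mu$ the network reaches, in polynomial time, a fixed point which depends only on $\mu$. It has at most $n-M+\ell+(N_0+3)q\le\epsilon n$ errors. \qed

\subsection{The Upper Bounds}

We use Warren's theorem \cite{War}: $m$ real polynomials of degree at most $D$ in $k\le m$ variables take at most $(4eDm/k)^k$ sign patterns without zeros. Lowering all thresholds slightly removes zero fields without changing the dynamics.

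\medskip\noindent\emph{Proof of Theorem \ref{upper}.} The update map is determined by the signs of the $n$ fields in each of the $2^n$ states. These fields are polynomials of degree at most 2 in the weights, thresholds and linear coefficients, of which there are $k=K+n=n(N+Q)$. For large $N$ the number of update maps is thus at most
\[
\bigl(8e\,2^n/(N+Q)\bigr)^k\le2^{nk}=2^{(1+o(1))nK}.
\]

Fix one map, and let $\mathcal R$ be the set of states which it $(\nu,\delta)$-retrieves. Draw $\sigma$ uniformly, and then a cue for it. Let $Z$ be the event that retrieval succeeds and at least $\nu n-n^{2/3}$ bits were flipped. For large $n$ the second condition fails with probability at most $1/4$, so
\[
\Pr(Z)\ge\tfrac14\,2^{-n}|\mathcal R| .
\]
The cue is uniform and independent of the noise vector. Given the cue, success confines $\sigma$, and hence the noise vector, to at most $2^{h(\delta)n}$ values. Since $\nu\le1/2$, each noise vector with at least $\nu n-n^{2/3}$ ones has probability at most $2^{-h(\nu)n+O(n^{2/3})}$. Therefore
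\[
2^{-n}|\mathcal R|\le2^{-(h(\nu)-h(\delta)-o(1))n},
\]
uniformly in the map. The probability that some map retrieves all $P$ patterns is at most
\[
2^{(1+o(1))nK-(h(\nu)-h(\delta)-o(1))nP},
\]
which tends to zero. \qed

\medskip
With $b$-bit weights there are at most $2^{bK}$ update maps. The same calculation gives the upper bound in Theorem~\ref{finite}.

\medskip\noindent\emph{Proof of Proposition \ref{need}.} (a) Consider one variable. Its $P$ target values are uniform and independent of its inputs, and it has $d=N+Q-1$ parameters. By Cover's count \cite{Cov}, it can realize at most $2\sum_{i<d}\binom{P-1}{i}$ of the $2^P$ target vectors. This fraction tends to zero if $P\ge(2+\epsilon)d$ for a fixed $\epsilon>0$. Finally, $\E=P/d$.

(b) It suffices to exclude $P=20N$. Regard the $PN$ values of the characteristic functions at the $P$ fixed points as free real variables. The $Pn=20nN$ bits of the fixed points are then determined by the signs of quadratic polynomials in $nN+PN\le2nN$ variables. By Warren's theorem they have at most $(80e)^{2nN}<2^{16nN}$ possible values. For each of these, the probability that all patterns lie within distance $0.03n$ of their fixed points is at most
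\[
2^{-(1-h(0.03))20nN}<2^{-16.1nN}.
\]
A union bound completes the proof. \qed

\end{document}
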